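# A COMPLETE NUMERICAL TEST FOR SECOND-ORDER OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider box-constrained tracking problems for a monotone semilinear elliptic equation in dimension $N\le3$, with Tikhonov parameter $\nu\ge0$. Given a numerical approximation with guaranteed error bounds for the state and adjoint equations, we formulate a test whose second-order part is a finite matrix inequality. Passing the test proves existence, local uniqueness and quadratic growth of an exact minimizer, and gives an explicit error bound. The test is complete: it can be passed if and only if quadratic growth persists uniformly under small changes of the desired state. In that case the size of the matrix is independent of the mesh. For $\nu=0$ we require a desired state in $L^q$ and $W^{2,q}$-regularity for some $q>N$. Bang-bang and singular controls are then covered, and the accuracy needed for verification is uniform as $\nu\downarrow0$.

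## 1. Introduction

We study the problem (P) of minimizing

$$J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\tag{1.1}$$

subject to

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega,\tag{1.2}$$

and

$$u\in U_{ad}=\{u\in L^2(\Omega):a\le u\le b\ \text{a.e.}\}.\tag{1.3}$$

Here $a<b$ and $\nu\ge0$. The assumptions on the other data are listed at the end of this section.

Second-order sufficient conditions concern an exact solution, which is usually unknown. Rösch and Wachsmuth [16] showed how to infer them from a finite element solution. For $\nu>0$ they obtain a locally unique minimizer within a computable distance of the discrete control. Their hypothesis is coercivity of the Hessian of the Lagrangian at the discrete solution in all control directions. This excludes minimizers whose optimality depends on the active constraints. Moreover, the coercivity constant is at most $\nu$, so the method degenerates as $\nu\downarrow0$.

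An abstract version of that method was developed in [17], and Akindeinde and Wachsmuth [3] treated finite-dimensional control spaces. Earlier, Mittelmann [13] had checked second-order conditions for discretized problems. Zheng and Mei [19] recently gave a test for ordinary differential equations under a strengthened Legendre condition. Ahmad Ali, Deckelnick and Hinze [2] certify global optimality when the adjoint state is small, whereas a posteriori estimates such as [4] assume a second-order condition. For $\nu=0$, Fuica and Jork [7] give quantitative criteria at an exact stationary point. These imply coercivity on an extended critical cone, in the sense of Casas [5].

We construct a test with the following properties.

1. If it is passed, then an explicit ball contains exactly one stationary point. This point minimizes $J$ on the ball, with explicit growth and error bounds (Theorem 5.5).
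2. It can be passed at a stationary point exactly when quadratic growth holds with a uniform constant at all nearby stationary points for all nearby $y_d$ (Theorem 6.3). No structure of the active set is assumed. Under strict complementarity for $\nu>0$, or a nondegenerate zero set of the adjoint state for $\nu=0$, quadratic growth at the point itself suffices (Corollary 6.5).
3. One certificate works for all sufficiently accurate approximations and all nearby values of $\nu$. Under the regularity assumption (A3)(ii) below, this includes $\nu=0$.

To our knowledge, no earlier verification method for (P) has the second property or covers $\nu=0$. Our results are local. We prove that the test succeeds, but we do not study its cost and report no computations.

Several ingredients are known. Splitting an operator into a finite part and a small remainder is standard in verified computing [15]. A Caccioppoli estimate with a weight built from the adjoint state is used in [7]. For the gap function as a measure of stationarity see, e.g., [12]. The surface term in our second-order condition is due to Christof and Wachsmuth [6]; see also [18]. For $\nu>0$, the relation between stability and strong second-order conditions is known, see [14] and [11]. The main new step is a computable curvature bound for the convex conjugate of the control cost that contains no factor $1/\nu$ (Lemma 5.3).

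Sections 2 and 3 collect optimality conditions and estimates for the state equation. The test is stated in Section 4 and justified in Section 5. Its completeness is proved in Section 6. Section 7 treats finite elements. Section 8 gives an example to which the criteria of [16] and [7] do not apply.

**Assumptions.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. We put $Y_q=W^{2,q}(\Omega)\cap H_0^1(\Omega)$.

**(A1)** The bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a convex polytope or of class $C^{1,1}$. We have $Ay=-\operatorname{div}(\mathcal A\nabla y)+c_0y$ with $c_0\in L^\infty(\Omega)$. The matrix $\mathcal A$ is symmetric, Lipschitz continuous and uniformly positive definite, with eigenvalues at most $\delta_1$. The bilinear form of $A$ satisfies $\mathfrak a(y,y)\ge\delta_0\|y\|_{H^1}^2$ on $H_0^1(\Omega)$, with $\delta_0>0$.

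**(A2)** We have $f\in C^2(\mathbb R)$, $f(0)=0$ and $f'\ge0$, and $f''$ is locally Lipschitz continuous.

**(A3)** We have $y_d\in L^q(\Omega)$, and one of the following cases holds:

- (i) $q=2$ and $\nu>0$;
- (ii) $N<q<\infty$, $\nu\ge0$, and $A:Y_q\to L^q(\Omega)$ is an isomorphism.

Case (i) is the setting of [16]. Under (A1), $A:Y_2\to L^2(\Omega)$ is an isomorphism. The isomorphism in (ii) holds for every such $q$ on $C^{1,1}$ domains, and for some $q>2$ for the Laplacian on a convex polygon [9]. As in [16], upper bounds for embedding and regularity constants are regarded as known.

## 2. Optimality conditions for the continuous problem

Each $u\in U_{ad}$ has a unique state $y_u\in Y_q$ and a unique adjoint state $p_u\in Y_q$, given by

$$Ap_u+f'(y_u)p_u=y_u-y_d.$$

We write $J(u)=J(y_u,u)$. The control $u$ is *stationary* if $(\nu u+p_u,u'-u)\ge0$ for all $u'\in U_{ad}$. Every local minimizer is stationary. We say that $u$ *has growth* $\delta$ if

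$$J(u')\ge J(u)+\frac\delta2\|y_{u'}-y_u\|^2$$

for all $u'\in U_{ad}$ in some $L^2$-neighborhood of $u$.

For $s\in[a,b]$ and $t\in\mathbb R$, put

$$\psi(t)=\max_{a\le s'\le b}\Big(ts'-\frac\nu2s'^2\Big),\qquad d(s,t)=\frac\nu2s^2+ts+\psi(-t).$$

If $\hat s$ minimizes $d(\cdot,t)$ on $[a,b]$, then

$$d(s,t)=|\nu\hat s+t|\,|s-\hat s|+\frac\nu2(s-\hat s)^2.\tag{2.1}$$

Define $D(u,p)=\int_\Omega d(u,p)\,dx$ and the *gap* $\gamma(u)=D(u,p_u)\ge0$. A control is stationary exactly when its gap vanishes.

Let $\bar u$ be stationary, with state $\bar y$ and adjoint state $\bar p$. Put

$$L=A+f'(\bar y),\qquad W=1-f''(\bar y)\bar p.$$

We define a compact set $E$ and a measure $\mu$ on $\Omega$. For $\nu>0$, let

$$E=\emptyset,\qquad I=\{x\in\Omega:\nu a\le-\bar p\le\nu b\},\qquad d\mu=\nu^{-1}1_I\,dx.$$

For $\nu=0$, extend $\bar p$ to a function in $W^{2,q}(\mathbb R^N)\subset C^1(\mathbb R^N)$, and let

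$$E=\{x\in\bar\Omega:\bar p=0,\ \nabla\bar p=0\},\qquad Z=\{x\in\Omega:\bar p=0\}\setminus E,\qquad d\mu=\frac{b-a}{|\nabla\bar p|}\,d\mathcal H^{N-1}|_Z.$$

The norm of $L^2(\mu)$ is denoted by $\|\cdot\|_\mu$.

**LEMMA 2.1.** *If $O\subset\mathbb R^N$ is open and contains $E$, then $\mu(\Omega\setminus O)<\infty$.*

*Proof.* Only $\nu=0$ needs an argument. Since $Z$ is a $C^1$ hypersurface, it suffices to show that $Z\setminus O$ is compact. A limit point $x$ of this set satisfies $\bar p(x)=0$ and $\nabla\bar p(x)\ne0$. Suppose $x\in\Gamma$. Near $x$, the zero set of the extension is a hypersurface containing $\Gamma$. By invariance of domain, it coincides with $\Gamma$ near $x$. This is impossible because $Z\subset\Omega$. Hence $x\in Z\setminus O$. $\square$

For open $O\supset E$, let $\mathcal C_O$ be the space of pairs $(z,w)\in L^2(\Omega)\times L^2(\mu)$ such that $w=0$ on $O$ and

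$$(z,L\varphi)=\int w\varphi\,d\mu\qquad\text{for all }\varphi\in Y_2\text{ vanishing on }O\cap\Omega.$$

Thus $Lz=w\mu$ outside $O$. Our second-order condition is the following.

**(SSC)** There are $\delta_*>0$ and an open set $O\supset E$ such that

$$(Wz,z)+\|w\|_\mu^2\ge\delta_*\|z\|^2\qquad\forall(z,w)\in\mathcal C_O.\tag{2.2}$$

Inequality (2.2) persists when $O$ is replaced by a smaller open set $O'\supset E$. Indeed, $(z,w)\in\mathcal C_{O'}$ implies $(z,1_{\Omega\setminus O}w)\in\mathcal C_O$.

For $\nu>0$ we may therefore take $O=\emptyset$. With $v=Lz=1_Iw/\nu$, the left side of (2.2) is $J''(\bar u)v^2=(Wz,z)+\nu\|v\|^2$. This is also at least $\nu\|v\|^2-\|W\|_\infty\|z\|^2$. Hence (SSC) is equivalent to $L^2$-coercivity of $J''(\bar u)$ on the directions that vanish where $\nu\bar u+\bar p\neq0$. In particular, it follows from the condition verified in [16].

## 3. State equation

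Let $M$ bound $\|y_u\|_\infty$ on $U_{ad}$. Let $c_f,c_{f'},c_{f''}$ be Lipschitz constants of $f,f',f''$ on $[-M,M]$.

For measurable $c$ with $0\le c\le c_f$, the operators $A+c:Y_s\to L^s(\Omega)$, $s\in\{2,q\}$, have uniformly bounded inverses. This follows from the energy estimate by moving the term with $c$ to the right-hand side and using $Y_2\subset C(\bar\Omega)$. In particular, $\|\varphi\|_\infty\le c_\infty\|(A+c)\varphi\|$ for a constant $c_\infty$.

For $u_1,u_2\in U_{ad}$ with states $y_1,y_2$, we have

$$(A+c)(y_2-y_1)=u_2-u_1,\qquad c=\int_0^1f'(y_1+s(y_2-y_1))\,ds.\tag{3.1}$$

Hence $u\mapsto y_u$ is Lipschitz continuous from $U_{ad}\subset L^2(\Omega)$ to $C(\bar\Omega)$. By compactness of the embedding of $Y_2$, it maps weakly convergent sequences to uniformly convergent ones.

Put $\|p\|_*=\|p\|_\infty$ in case (i), and $\|p\|_*=\max\{\|p\|_\infty,\|\nabla p\|_\infty\}$ in case (ii).

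**LEMMA 3.1.** *There is a constant $c_e$ such that, for all $u_1,u_2\in U_{ad}$,*

$$\max\{\|y_1-y_2\|_\infty,\ \|p_{u_1}-p_{u_2}\|_*\}\le c_e\|y_1-y_2\|^{1/4}.$$

*Replacing $y_d$ by $y_d'$ changes $p_u$ by at most $C\|y_d-y_d'\|_q$ in the norm $\|\cdot\|_*$.*

*Proof.* The states are bounded in $Y_2$, and $\|y\|_\infty\le C\|y\|^{1/4}\|y\|_{H^2}^{3/4}$ by the Gagliardo–Nirenberg inequality. The difference of the adjoint states solves

$$(A+f'(y_1))(p_{u_1}-p_{u_2})=y_1-y_2-(f'(y_1)-f'(y_2))p_{u_2}.$$

Its $Y_q$-norm is therefore at most $C\|y_1-y_2\|_\infty$. The last assertion follows from the linearity of the adjoint equation. $\square$

Put $M_u=\max\{|a|,|b|\}$ and $u_m=(a+b)/2$. Let $M_p$ bound $\|p_u\|_\infty$ on $U_{ad}$. Let $M_g$ bound $\|\nabla p_u\|$ in case (i) and $\|\nabla p_u\|_\infty$ in case (ii). Define

$$c_1=M_pc_{f''}+c_{f'},\qquad c_2=\frac{c_{f'}}2\Big(1+\frac{M_p^2}2+M_uM_p+\delta_1M_g^2c_*\Big),$$

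where $c_*=4c_\infty^2/\nu$ in case (i) and $c_*=1$ in case (ii).

We write $\mathrm P(\nu',y_d')$ for the problem with modified data. The constants are chosen once, so that they are valid for all $\|y_d'-y_d\|_q\le1$. They will be used for all $\nu'\ge\nu/2$ in case (i) and for all $\nu'\ge0$ in case (ii).

## 4. The discrete data and the test

An *input* consists of a control $u_h\in U_{ad}$, bounded functions $y_h,p_h$ with $|y_h|\le M$, a bounded vector field $g_h$, and numbers $\eta,\gamma_h$ such that

$$\max\{\|y_{u_h}-y_h\|_\infty,\ \|p_{u_h}-p_h\|_\infty,\ \|\nabla p_{u_h}-g_h\|_\infty\}\le\eta,\qquad\gamma(u_h)\le\gamma_h.\tag{4.1}$$

In case (i), $g_h$ and all statements about it are omitted. The bounds (4.1) concern two uniquely solvable equations at a known control, and Section 7 shows how to obtain them. The control $u_h$ need not solve a discrete optimization problem.

A *certificate* consists of the following objects, which the user chooses.

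- Positive numbers $r,\tau,\sigma,\delta$.
- An orthogonal projection $\Pi$ of finite rank in $L^2(\Omega)$, and a number $\kappa$ with $\|\varphi-\Pi\varphi\|\le\kappa\,\mathfrak a(\varphi,\varphi)^{1/2}$ on $H_0^1(\Omega)$.
- An operator $Kz=\sum_{i=1}^n(z,e_i)\varphi_i$ with $e_i\in L^2(\Omega)$ and $\varphi_i\in Y_q$, a number $k$ with $\|Kz\|_*\le k\|z\|$, and a closed set $S$ outside which all $\varphi_i$ vanish.
- In variant II below, a Lipschitz vector field $X$.

For example, $\Pi$ may take mean values on the intersections of $\Omega$ with a grid of cubes of side $H$. Extension by zero and Poincaré's inequality on cubes give $\kappa=H/(\pi\sqrt{\delta_0})$.

Put

$$B_r=\{u\in U_{ad}:\|y_u-y_{u_h}\|\le r\},\qquad\varepsilon=\eta+c_er^{1/4}.$$

By Lemma 3.1,

$$\max\{\|y_u-y_h\|_\infty,\ \|p_u-p_h\|_\infty,\ \|\nabla p_u-g_h\|_\infty\}\le\varepsilon\qquad\forall u\in B_r.\tag{4.2}$$

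Let $\Omega_\tau=\{x\in\Omega:\nu a-\tau\le-p_h\le\nu b+\tau\}$. Define $u_\tau=u_m$ on $\Omega_\tau$, $u_\tau=a$ where $-p_h<\nu a-\tau$, and $u_\tau=b$ where $-p_h>\nu b+\tau$. We use one of the two quadratic forms

$$\text{I:}\qquad m_h(z)=\frac1\nu\int_{\Omega_\tau}(Kz)^2\,dx,$$

$$\text{II:}\qquad m_h(z)=\int_\Omega u_\tau\operatorname{div}\big(X(Kz)^2\big)\,dx+\frac{b-a}2k^2\|z\|^2\int_{\Omega_\tau\cap S}\big(|\operatorname{div}X|+2|X|\big)\,dx.$$

Finally, put $L_h=A+f'(y_h)$, $c_3=c_1+2c_{f'}|\Omega|^{1/2}k$, and

$$R_h(z)=\big(\Pi(p_hz),f''(y_h)z\big),\qquad Q_h(z)=\|z\|^2-R_h(z)+(1-\sigma)^2\big[2(L_hKz,z)-m_h(z)\big].$$

**The test** consists of four conditions.

**(T1)** $c_2\kappa\le\sigma\le\frac12$ and $\varepsilon+2kr<\tau$.

**(T2)** In variant I, $\nu>0$. In variant II, case (ii) holds and $X\cdot g_h-\tau|X|\ge1$ a.e. on $\Omega_\tau\cap S$.

**(T3)** $Q_h(z)\ge(\delta+\sigma+c_3\varepsilon)\|z\|^2$ for all $z\in L^2(\Omega)$.

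**(T4)** $\gamma_h<\sigma\delta r^2/2$.

Condition (T3) is finite-dimensional. Let $(\pi_l)$ be a basis of the range of $\Pi$, and let $V$ be the span of the functions $e_i$, $L_h\varphi_i$, $p_h\pi_l$ and $f''(y_h)\pi_l$. Then $Q_h(z)$ is a known multiple of $\|z\|^2$ plus a form that depends only on the projection of $z$ onto $V$. Thus (T3) amounts to a scalar inequality on $V^\perp$ and the semidefiniteness of a matrix of order at most $2n+2\operatorname{rank}\Pi$. The entries of this matrix are formed from integrals of known functions.

The operator $K$ converts the growth due to the control cost and the constraints into a quadratic form in the state. The next section makes this precise.

## 5. Estimation of the objective functional, existence of a local minimizer

In this section, $u_1,u_2\in U_{ad}$ have states $y_1,y_2$, and

$$v=u_2-u_1,\quad z=y_2-y_1,\quad p=p_{u_1},\quad D_i=D(u_i,p),\quad\beta=2\int_0^1(1-s)f''(y_1+sz)\,ds.$$

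Note that $D_1=\gamma(u_1)$ and $|\beta|\le c_{f'}$.

**LEMMA 5.1.** *We have*

$$2\big(J(u_2)-J(u_1)\big)=\|z\|^2-(pz,\beta z)+2D_2-2D_1.\tag{5.1}$$

*Proof.* The adjoint equation and Taylor's formula give

$$(y_1-y_d,z)=(p,Az+f'(y_1)z)=(p,v)-\tfrac12(pz,\beta z).$$

Moreover, $(p,v)+\frac\nu2(\|u_2\|^2-\|u_1\|^2)=D_2-D_1$. Expanding the tracking term proves the claim. $\square$

The second term in (5.1) is almost of finite rank.

**LEMMA 5.2.** *We have*

$$|(pz-\Pi(pz),\beta z)|\le c_2\kappa\big(\|z\|^2+2D_1+2D_2\big).$$

*Proof.* The left side is at most $\frac12\kappa c_{f'}\big(\|z\|^2+\mathfrak a(pz,pz)\big)$. By the product rule and (3.1), where $c\ge0$,

$$\mathfrak a(pz,pz)=\mathfrak a(z,p^2z)+\int_\Omega z^2\mathcal A\nabla p\cdot\nabla p\,dx\le\frac12\|pv\|^2+\frac{M_p^2}2\|z\|^2+\delta_1\|z\nabla p\|^2.$$

From (2.1) and $|t|\le|\nu\hat s+t|+\nu M_u$ we get $|t|(s-\hat s)^2\le2M_ud(s,t)$. Also $\nu(s-\hat s)^2\le2d(s,t)$. Since $v^2\le2(u_1-\hat s)^2+2(u_2-\hat s)^2$ pointwise, it follows that

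$$\|pv\|^2\le4M_uM_p(D_1+D_2),\qquad\nu\|v\|^2\le4(D_1+D_2).$$

Finally, $\|z\nabla p\|\le M_g\|z\|$ in case (ii), and $\|z\nabla p\|\le M_gc_\infty\|v\|$ in case (i). Collecting terms gives the assertion. In case (i), the constant $c_*$ contains a spare factor 2, which covers all $\nu'\ge\nu/2$. $\square$

Next we bound $D_2$ from below.

**LEMMA 5.3.** *Assume (T1) and (T2). If $u_1,u_2\in B_r$, then*

$$(Kz,v)-\frac12m_h(z)\le\frac{D_2}{1-\sigma}+\frac{D_1}\sigma.\tag{5.2}$$

*Proof.* Put $\varphi=Kz$, $p^s=p-s\varphi$ and $\Psi(s)=\int_\Omega\psi(-p^s)\,dx$. We claim that

$$s\mapsto\Psi(s)-\tfrac12m_h(z)s^2\quad\text{is concave on }[-1,1].\tag{5.3}$$

Let $\tau'=\varepsilon+2kr<\tau$. Since $\|z\|\le2r$, (4.2) gives $|p^s-p_h|\le\tau'$ and $|\nabla p^s-g_h|\le\tau'$ for $|s|\le1$.

First let $\nu>0$. Put $u^s=\operatorname{Proj}_{[a,b]}(-p^s/\nu)$ and $I_s=\{\nu a<-p^s<\nu b\}$. Then $\Psi'(s)=(u^s,\varphi)$ is Lipschitz continuous, and

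$$\Psi''(s)=\frac1\nu\int_{I_s}\varphi^2\,dx\quad\text{for a.e. }s.$$

Furthermore,

$$I_s\subset\Omega_\tau,\qquad u^s=u_\tau\ \text{ outside }\Omega_\tau.\tag{5.4}$$

This proves (5.3) in variant I. In variant II we have $\nabla u^s=-\nu^{-1}1_{I_s}\nabla p^s$, and (T2) gives $X\cdot\nabla p^s\ge1$ on $I_s\cap S$. Integration by parts yields

$$\Psi''(s)\le-\int_\Omega\varphi^2X\cdot\nabla u^s\,dx=\int_\Omega u^s\operatorname{div}(X\varphi^2)\,dx\le m_h(z).$$

The last step uses (5.4) and $|u^s-u_m|\le(b-a)/2$.

Now let $\nu=0$. In the definition of $\psi$, replace $\nu$ by $\nu'>0$ with $\nu'M_u\le\tau-\tau'$, and leave $p$, $\Omega_\tau$, $u_\tau$ and $m_h$ unchanged. Then (5.4) still holds, so the preceding argument applies. Concavity is preserved as $\nu'\downarrow0$, which proves (5.3).

Evaluating (5.3) at $-\sigma$, $0$ and $1-\sigma$ gives

$$\sigma\Psi(1-\sigma)+(1-\sigma)\Psi(-\sigma)-\Psi(0)\le\tfrac12\sigma(1-\sigma)m_h(z).$$

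By the definition of $\psi$, we have $\Psi(s)-\Psi(0)\ge s(\varphi,u)-D(u,p)$ for every $u\in U_{ad}$. We use this with $(s,u)=(1-\sigma,u_2)$ and $(s,u)=(-\sigma,u_1)$, and divide by $\sigma(1-\sigma)$. This gives (5.2). $\square$

**LEMMA 5.4.** *Assume (T1)–(T3). Then*

$$J(u_2)-J(u_1)\ge\frac\delta2\|y_2-y_1\|^2-\frac{\gamma(u_1)}\sigma\qquad\forall u_1,u_2\in B_r.\tag{5.5}$$

*Proof.* By (4.2), $|\beta-f''(y_h)|\le c_{f''}\varepsilon$ and $|p-p_h|\le\varepsilon$. Hence $|(\Pi(pz),\beta z)-R_h(z)|\le c_1\varepsilon\|z\|^2$. Lemmas 5.1 and 5.2 now give

$$2\big(J(u_2)-J(u_1)\big)\ge(1-\sigma-c_1\varepsilon)\|z\|^2-R_h(z)+2(1-\sigma)D_2-2(1+\sigma)D_1.$$

The coefficient $c$ in (3.1) satisfies $|c-f'(y_h)|\le c_{f'}\varepsilon$. Therefore

$$(Kz,v)=((A+c)Kz,z)\ge(L_hKz,z)-c_{f'}\varepsilon|\Omega|^{1/2}k\|z\|^2.$$

We multiply (5.2) by $2(1-\sigma)^2$ and use it to eliminate $D_2$. The result is

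$$2\big(J(u_2)-J(u_1)\big)\ge Q_h(z)-(\sigma+c_3\varepsilon)\|z\|^2-2\Big(1+\sigma+\frac{(1-\sigma)^2}\sigma\Big)D_1.$$

The last bracket equals $(1-\sigma+2\sigma^2)/\sigma$, which is at most $1/\sigma$. Now apply (T3). $\square$

**THEOREM 5.5.** *Assume (A1)–(A3), and suppose that the test is passed. Then $B_r$ contains exactly one stationary point $\hat u$, and $\hat u$ is a local minimizer of (P). Denote its state and adjoint state by $\hat y,\hat p$, and put $c_4=1+M_pc_{f'}/\delta$. For all $u\in B_r$,*

$$J(u)-J(\hat u)\ge\frac\delta2\|y_u-\hat y\|^2,\tag{5.6}$$

$$c_4\big(J(u)-J(\hat u)\big)\ge\frac\nu2\|u-\hat u\|^2+\int_\Omega|\nu\hat u+\hat p|\,|u-\hat u|\,dx.\tag{5.7}$$

*Moreover,*

$$0\le J(u_h)-J(\hat u)\le\frac{\gamma_h}\sigma,\qquad\|y_{u_h}-\hat y\|^2\le\frac{2\gamma_h}{\sigma\delta}<r^2,\qquad\nu\|u_h-\hat u\|^2\le\frac{2c_4\gamma_h}\sigma.\tag{5.8}$$

*Proof.* The set $B_r$ is weakly compact and $J$ is weakly lower semicontinuous. Let $\hat u$ minimize $J$ on $B_r$. Applying (5.5) to $u_1=u_h$ and $u_2=\hat u$, and using (T4), we obtain the first two assertions of (5.8). Thus $B_r$ is a neighborhood of $\hat u$ in $U_{ad}$. Hence $\hat u$ is a local minimizer, and $\gamma(\hat u)=0$.

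Now (5.5) gives (5.6). The same inequality holds for any other stationary point in $B_r$. Adding the two inequalities shows that the states coincide, and so do the controls.

By (5.1) and (5.6),

$$D(u,\hat p)\le J(u)-J(\hat u)+\tfrac12M_pc_{f'}\|y_u-\hat y\|^2\le c_4\big(J(u)-J(\hat u)\big).$$

In view of (2.1), this is (5.7). Taking $u=u_h$ completes the proof of (5.8). $\square$

## 6. Verification of optimality conditions

We now show that the test verifies (SSC), and that it can be passed whenever (SSC) holds. Throughout, $\bar u$ is stationary. The first lemma is an elementary case of spectral synthesis in Sobolev spaces, cf. [1].

**LEMMA 6.1.** *Let $\nu=0$ and $O_s=\{x\in\mathbb R^N:\operatorname{dist}(x,E)<s\}$. There are smooth functions $0\le\chi_s\le1$ vanishing on $O_s$ such that $\chi_s\bar p\to\bar p$ in $Y_q$ as $s\downarrow0$.*

*Proof.* If $E=\emptyset$, take $\chi_s=1$. Otherwise, choose $\chi_s=0$ on $O_s$ and $\chi_s=1$ outside $O_{2s}$, with $|\nabla^j\chi_s|\le Cs^{-j}$ for $j=1,2$. Cover $O_{2s}$ by balls $B$ of radius $3s$ with centers in $E$ and bounded overlap. Both $\bar p$ and $\nabla\bar p$ vanish at the centers. Morrey's inequality therefore gives

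$$s^{-2}\|\bar p\|_{L^q(B)}+s^{-1}\|\nabla\bar p\|_{L^q(B)}\le C\|\nabla^2\bar p\|_{L^q(B)}.$$

Consequently, $\|(1-\chi_s)\bar p\|_{W^{2,q}}\le C\|\nabla^2\bar p\|_{L^q(O_{3s})}$ for $s\le1$. The right side tends to zero because $\nabla^2\bar p=0$ a.e. on $E$. $\square$

The next lemma realizes the pairs in $\mathcal C_O$ by admissible variations for a slightly different target. We call $\bar u$ *regular* in either of two cases:

- $\nu>0$, and $\{x\in I:\bar u(x)\in\{a,b\}\}$ is a null set;
- $\nu=0$ and $E=\emptyset$.

**LEMMA 6.2.** *Let $O_0\supset E$ be open and $\rho\in(0,1)$. There are an open set $O$ with $E\subset O\subset O_0$, a target $y_d'$, and a stationary point $u'$ of $\mathrm P(\nu,y_d')$ such that $\|y_d'-y_d\|_q+\|u'-\bar u\|\le\rho$ and the following statements hold for all $(z,w)\in\mathcal C_O$.*

*(a) If $c_2\kappa\le\sigma\le1$, then*

$$|(\bar pz-\Pi(\bar pz),f''(\bar y)z)|\le(\sigma+\rho)\|z\|^2+\sigma\|w\|_\mu^2.$$

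*(b) If $u'$ has growth $\delta\in(0,1]$ in $\mathrm P(\nu,y_d')$, then*

$$(Wz,z)+\|w\|_\mu^2\ge(\delta-\rho)\|z\|^2.$$

*If $\bar u$ is regular, one can take $O=\emptyset$, $u'=\bar u$ and $y_d'=y_d$.*

*Proof. Step 1: the perturbed problem.* Let $s>0$ be small. For $\nu>0$, choose $\omega\in C^\infty(\mathbb R^N)$ with $0<\omega\le1$ in $\Omega$ and $\omega=0$ elsewhere. Put

$$O=\emptyset,\qquad p'=\bar p-s\omega(\bar p+\nu u_m),\qquad u'=\operatorname{Proj}_{[a,b]}(-p'/\nu).$$

For $\nu=0$, put

$$O=O_s,\qquad p'=\chi_s\bar p,\qquad u'=\bar u+s1_O(u_m-\bar u).$$

Here we choose $s$ with $\mu(\partial O)=0$. By Lemma 2.1, this excludes only countably many values.

In both cases $D(u',p')=0$. Let $y'=y_{u'}$, $L'=A+f'(y')$ and $y_d'=y'-L'p'$. Then $u'$ is stationary for $\mathrm P(\nu,y_d')$, with adjoint state $p'$. As $s\downarrow0$, we have $u'\to\bar u$ and $y'\to\bar y$ in $L^\infty$, $p'\to\bar p$ in $Y_q$, and $y_d'\to y_d$ in $L^q$.

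*Step 2: admissible variations.* For $(z,w)$ in a dense subset of $\mathcal C_O$, we construct $u_t\in U_{ad}$ such that, as $t\downarrow0$,

$$\|u_t-u'\|\to0,\qquad\frac{u_t-u'}t\to(z,L\,\cdot)\ \text{ in }Y_2^*,\qquad\limsup\frac{2D(u_t,p')}{t^2}\le\|w\|_\mu^2.\tag{6.1}$$

Let $\nu>0$. On $I$ we have $\nu u'+p'=0$ and $|u'-u_m|\le(1-s\omega)(b-a)/2$. For bounded $w$ with compact support in $\Omega$, the control $u_t=u'+t1_Iw/\nu$ is thus admissible for small $t$. It satisfies (6.1) by (2.1).

If $\nu>0$ and $\bar u$ is regular, the same construction works with $s=0$. One uses bounded $w$ that vanish outside some set $\{a+1/j\le\bar u\le b-1/j\}$, and these are dense in $L^2(\mu)$. If $\nu=0$ and $\bar u$ is regular, Step 1 makes no perturbation at all.

Let $\nu=0$ and $(z,w)\in\mathcal C_O$. By Lemma 2.1, $w\mu\in Y_2^*$ depends continuously on $w$. The functional $(z,L\,\cdot)-w\mu$ annihilates all functions in $Y_2$ that vanish on $O\cap\Omega$. By the Hahn–Banach theorem and reflexivity, it is a limit in $Y_2^*$ of bounded functions that vanish outside $O$. It therefore suffices to consider

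$$(z,L\,\cdot)=v+w\mu,\qquad v\in L^\infty(\Omega),\quad v=0\text{ outside }O,\qquad w\in C_c(\Omega\setminus\bar O).$$

Let $\theta(\xi)=a$ for $\xi\ge0$ and $\theta(\xi)=b$ for $\xi<0$. Put

$$j_t=\theta(\bar p-tw)-\theta(\bar p),\qquad u_t=u'+tv+j_t.$$

We have $u'=\theta(\bar p)$ a.e. on $\operatorname{supp}w$, while on $O$ the control $u'$ stays away from both bounds. Hence $u_t$ is admissible for small $t$.

Near $Z\cap\operatorname{supp}w$, use a partition of unity and $C^1$ coordinates whose last component is $\bar p$. Substitute $\bar p=t\xi$. For $\lambda\in\mathbb R$,

$$\int_{\mathbb R}\big(\theta(\xi-\lambda)-\theta(\xi)\big)d\xi=(b-a)\lambda,\qquad\int_{\mathbb R}\xi\big(\theta(\xi-\lambda)-\theta(\xi)\big)d\xi=\frac{b-a}2\lambda^2.$$

We obtain $\|j_t\|_1=O(t)$. Dominated convergence gives, for every $\varphi\in C(\bar\Omega)$,

$$t^{-1}(j_t,\varphi)\to\int w\varphi\,d\mu,\qquad2t^{-2}(j_t,\bar p)\to\|w\|_\mu^2.$$

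The first convergence is strong in $Y_2^*$, because $Y_2$ embeds compactly in $C(\bar\Omega)$. Since $\bar pj_t\ge0$, we also have $D(u_t,p')=(\chi_s\bar p,j_t)\le(\bar p,j_t)$. This proves (6.1).

*Step 3: passage to the limit.* Define $z'\in L^2(\Omega)$ by $(z',L'\varphi)=(z,L\varphi)$ for all $\varphi\in Y_2$. Then $\|z'-z\|\le C\|y'-\bar y\|_\infty\|z\|$.

Take $u_1=u'$ and $u_2=u_t$ in the perturbed problem. The coefficient $c$ in (3.1) tends uniformly to $f'(y')$, so $(A+c)^{-1}\to L'^{-1}$ in $\mathcal L(L^2,Y_2)$. By duality and (6.1), $(y_{u_t}-y')/t\to z'$ in $L^2(\Omega)$. Also $\beta\to f''(y')$ uniformly, and $D_1=0$. Dividing the estimate of Lemma 5.2 by $t^2$, we get

$$|(p'z'-\Pi(p'z'),f''(y')z')|\le\sigma\big(\|z'\|^2+\|w\|_\mu^2\big).$$

Under the hypothesis of (b), Lemma 5.1 gives in the same way

$$\delta\|z'\|^2\le\|z'\|^2-(p'z',f''(y')z')+\|w\|_\mu^2.$$

Both inequalities extend to $\mathcal C_O$ by density. Replacing $(y',p',z')$ by $(\bar y,\bar p,z)$ causes an error $o(1)\|z\|^2$ as $s\downarrow0$. This error is uniform in $(z,w)$, in $\Pi$, and in $\sigma,\delta\le1$. Choosing $s$ small proves the lemma. $\square$

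We can now prove the main theorem.

**THEOREM 6.3.** *Assume (A1)–(A3), and let $\bar u$ be stationary. The following statements are equivalent.*

*(a) Some input and some certificate pass the test, and the minimizer $\hat u$ of Theorem 5.5 is $\bar u$.*

*(b) There are $\delta',\rho>0$ with the following property. If $\|y_d'-y_d\|_q\le\rho$, then every stationary point $u'$ of $\mathrm P(\nu,y_d')$ with $\|u'-\bar u\|\le\rho$ has growth $\delta'$.*

*(c) The control $\bar u$ satisfies (SSC).*

*(d) There are a certificate and a number $\iota>0$ such that, with this certificate, the test is passed by every input for every problem $\mathrm P(\nu',y_d')$ with $\nu'\ge0$ and*

$$|\nu'-\nu|+\|y_d'-y_d\|_q+\|y_{u_h}-\bar y\|+\eta+\gamma_h\le\iota.\tag{6.2}$$

*Proof.* **(a)⇒(b).** By Lemma 3.1, the first bound in (4.1) holds for the perturbed target with $\eta+C\rho$ in place of $\eta$. For small $\rho$, conditions (T1)–(T3) remain valid with $\delta/2$ in place of $\delta$. By (5.8), every $u'$ close to $\bar u$ has $B_r$ as a neighborhood in $U_{ad}$. Lemma 5.4 gives (b) with $\delta'=\delta/2$.

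**(b)⇒(c).** We may assume $\delta'\le1$ and $\rho\le\delta'/2$. Then Lemma 6.2(b) gives (SSC).

**(d)⇒(a).** Use the input $(\bar u,\bar y,\bar p,\nabla\bar p)$ with $\eta=\gamma_h=0$.

**(c)⇒(d).** We may assume $\delta_*\le1$. We construct the certificate in four steps.

*Step 1: choice of $\sigma$ and $\Pi$.* Choose $\sigma>0$ with $\sigma(6+3\|W\|_\infty)\le\delta_*/2$, and $\Pi$ with $c_2\kappa\le\sigma$. Put

$$\bar R(z)=(\Pi(\bar pz),f''(\bar y)z),\qquad\alpha=\sigma+\delta_*/2\le1.$$

Apply Lemma 6.2 with $\rho=\sigma$, taking for $O_0$ the set in (SSC). Then (2.2) holds on $\mathcal C_O$. For $(z,w)\in\mathcal C_O$, Lemma 6.2(a) yields

$$\begin{aligned}\|z\|^2-\bar R(z)+(1-\sigma)^2\|w\|_\mu^2&\ge(Wz,z)+(1-3\sigma)\|w\|_\mu^2-2\sigma\|z\|^2\\&\ge\big((1-3\sigma)\delta_*-3\sigma\|W\|_\infty-2\sigma\big)\|z\|^2\\&\ge\alpha\|z\|^2.\end{aligned}\tag{6.3}$$

*Step 2: choice of $K$.* Choose a smooth function $\chi$ that vanishes near $E$ and equals 1 outside $O$. Put $S=\bar\Omega\cap\operatorname{supp}\chi$. By Lemma 2.1, $\mu$ is finite on $S$. Let $\varphi_1^0,\varphi_2^0,\ldots\in Y_q$ span a dense subspace of $Y_2$, and put $\varphi_i=\chi\varphi_i^0$. Define

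$$\Lambda_n(z)=\max_{\varphi\in\operatorname{span}\{\varphi_1,\ldots,\varphi_n\}}\Big(2(L\varphi,z)-\|\varphi\|_\mu^2-\frac1n\|L\varphi\|^2\Big)\ge0.\tag{6.4}$$

The maximizer $K_nz$ depends linearly and continuously on $z$. We claim that, for some $n$,

$$\|z\|^2-\bar R(z)+(1-\sigma)^2\Lambda_n(z)\ge(\alpha-\delta_*/4)\|z\|^2\qquad\forall z\in L^2(\Omega).\tag{6.5}$$

Otherwise, for every $n$ there is a unit vector $z_n$ violating (6.5). Along a subsequence, $z_n\rightharpoonup z$ and $\Lambda_n(z_n)\to\ell<\infty$. Since $\bar R$ has finite rank, $\bar R(z_n)\to\bar R(z)$.

By (6.4), the inequality

$$2(L\varphi,z)-\|\varphi\|_\mu^2\le\ell$$

holds for all finite linear combinations $\varphi$ of the $\varphi_i$. By density it holds on $\chi Y_2$, and hence for all $\varphi\in Y_2$ that vanish on $O\cap\Omega$. Scaling gives $|(L\varphi,z)|\le\sqrt\ell\,\|\varphi\|_\mu$ for these functions. The Riesz theorem, applied in their closure in $L^2(\mu)$, provides $w$ with $(z,w)\in\mathcal C_O$ and $\|w\|_\mu^2\le\ell$. Now (6.3) and $\|z\|\le1$ imply

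$$\alpha-\delta_*/4\ge1-\bar R(z)+(1-\sigma)^2\ell\ge1-\|z\|^2+\alpha\|z\|^2\ge\alpha.$$

This contradiction proves (6.5).

Fix such an $n$, put $K=K_n$, and fix a bound $k$. Dropping the last term in (6.4), we obtain

$$\|z\|^2-\bar R(z)+(1-\sigma)^2\big[2(LKz,z)-\|Kz\|_\mu^2\big]\ge(\sigma+\delta_*/4)\|z\|^2.\tag{6.6}$$

*Step 3: choice of $X$ and $\tau$.* As $\iota\downarrow0$, Lemma 3.1 shows that $(y_h,p_h,g_h)\to(\bar y,\bar p,\nabla\bar p)$ in $L^\infty$, uniformly over the inputs satisfying (6.2). For fixed $\tau$ and small $\iota$, the set $\Omega_\tau$, formed with $\nu'$, is therefore contained in

$$T_\tau=\{x\in\bar\Omega:\operatorname{dist}(-\bar p(x),[\nu a,\nu b])\le2\tau\}.$$

We show that, if first $\tau$ and then $\iota$ are chosen small, (T2) holds and

$$m_h(z)\le\|Kz\|_\mu^2+\frac{\delta_*}{16}\|z\|^2.\tag{6.7}$$

For $\nu>0$ we use variant I. Then

$$m_h(z)\le\frac\nu{\nu'}\|Kz\|_\mu^2+\frac{k^2}{\nu'}|T_\tau\setminus I|\,\|z\|^2.$$

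Since $|T_\tau\setminus I|\to0$ as $\tau\downarrow0$, (6.7) follows.

For $\nu=0$ we use variant II. The set $F=S\cap\{\bar p=0\}$ is compact, and $\nabla\bar p\ne0$ on $F$. In particular, $F$ is a null set. Given $\vartheta>0$, the Stone–Weierstrass theorem provides a polynomial field $X$ with

$$1<X\cdot\nabla\bar p<1+\vartheta\quad\text{on }F.$$

The compact sets $T_\tau\cap S$ decrease to $F$. Hence (T2) holds for small $\tau$ and $\iota$. For small $\iota$ we also have $u_\tau=\bar u$ outside $T_\tau$. With $\varphi=Kz$, it follows that

$$m_h(z)\le\int_\Omega\bar u\operatorname{div}(X\varphi^2)\,dx+C|T_\tau\cap S|\,\|z\|^2,$$

where $C$ depends on $X$ and $k$, but not on $\tau$.

The extension of $\varphi^2$ by zero belongs to $C^1(\mathbb R^N)$ and is supported in $S$. On $S$ we have $\bar u=a+(b-a)1_{\{\bar p<0\}}$ a.e. The divergence theorem gives

$$\int_\Omega\bar u\operatorname{div}(X\varphi^2)\,dx=\int\varphi^2\,X\cdot\nabla\bar p\,d\mu\le(1+\vartheta)\|\varphi\|_\mu^2.$$

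Choosing $\vartheta$, $\tau$ and $\iota$ small, in this order, proves (6.7).

*Step 4: choice of $r$ and $\delta$.* As $\iota\downarrow0$, we have $R_h\to\bar R$ and $L_hK\to LK$ in norm. By (6.6) and (6.7), $Q_h(z)\ge(\sigma+\delta_*/8)\|z\|^2$ for small $\iota$. Put $\delta=\delta_*/16$, and choose $r>0$ with

$$c_er^{1/4}+2kr\le\tau/2,\qquad c_3c_er^{1/4}\le\delta_*/32.$$

A final reduction of $\iota$ ensures (T1), (T3) and (T4). $\square$

**REMARK 6.4.** Statement (b) marks the limit of verification from inexact data. Suppose a method uses $y_d$ only up to a positive tolerance in $L^q$. Suppose also that it concludes, as [16, Theorems 7.4 and 7.5] do, that all stationary points near $\bar u$ have a stated growth. If the method is correct, its conclusion holds for every target within the tolerance, and this is (b). Our test then succeeds as well, for all sufficiently accurate inputs.

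**COROLLARY 6.5.** *A regular stationary point satisfies the statements of Theorem 6.3 if and only if it has growth $\delta$ for some $\delta>0$.*

*Proof.* Necessity follows from (5.6). Conversely, Lemma 6.2(b) with $u'=\bar u$ and $y_d'=y_d$ gives (SSC). $\square$

**REMARK 6.6.** A certificate can be found without knowing $\bar u$. In the proof, all numbers and the coefficients of $X$ may be taken rational, and $\Pi$ may come from a dyadic grid. The function $1-\chi$ may be a mollified indicator of a finite union of dyadic cubes. After a slight reduction of the constants in Steps 2–4, the $e_i$ may be taken from a countable dense set. Thus one fixed countable list contains a suitable certificate.

Suppose (SSC) holds, and a sequence of inputs satisfies $y_{u_h}\to\bar y$ and $\eta,\gamma_h\to0$. Trying the first $j$ certificates on the $j$-th input then succeeds after finitely many steps.

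## 7. Finite element discretization

Let $\bar y_h,\bar p_h$ be conforming finite element approximations of the state and adjoint state of $u_h\in U_{ad}$. We assume the usual estimate for linear elements,

$$\|y_{u_h}-\bar y_h\|+\|p_{u_h}-\bar p_h\|+h\|\nabla(p_{u_h}-\bar p_h)\|\le Ch^2,\tag{7.1}$$

with a known constant independent of $h$ and $u_h$. The computation of such constants is described in [16, Sections 5–8]. The estimate does not involve $\nu$.

Partition $\Omega$ into cells of diameter at most $H$ and measure at least $cH^N$. Let $y_h,p_h,g_h$ be the cellwise means of $\bar y_h,\bar p_h,\nabla\bar p_h$, and truncate $y_h$ to $[-M,M]$. The exact functions in (4.1) have known Hölder bounds with some exponent $\lambda>0$. Comparing them with their own means, we can take

$$\eta=C\big(H^\lambda+hH^{-N/2}\big).$$

This tends to zero for $H=h^{1/N}$. No maximum norm estimates for finite elements are needed.

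**LEMMA 7.1.** *For $u\in U_{ad}$ and $\tilde p\in L^2(\Omega)$,*

$$\gamma(u)\le D(u,\tilde p)+(b-a)\|p_u-\tilde p\|_1.$$

*If $\nu>0$, then also $\gamma(u)\le2D(u,\tilde p)+\nu^{-1}\|p_u-\tilde p\|^2$.*

*Proof.* The function $d(s,\cdot)$ has Lipschitz constant $b-a$, which gives the first bound. For $\nu>0$, its derivative is $s-\hat s(t)$, and this derivative has Lipschitz constant $1/\nu$. By Young's inequality and (2.1),

$$d(s,t')\le d(s,t)+(s-\hat s(t))(t'-t)+\frac{(t'-t)^2}{2\nu}\le2d(s,t)+\frac{(t'-t)^2}\nu.\qquad\square$$

In Hinze's variational discretization [10], a discrete stationary point satisfies $D(u_h,\bar p_h)=0$.

**COROLLARY 7.2.** *Assume (A1)–(A3) and (7.1), and let the stationary point $\bar u$ satisfy (SSC). There are $h_0,\iota_0>0$ and a certificate with the following property. Every variationally discrete stationary point of $\mathrm P(\nu',y_d)$ with*

$$h\le h_0,\qquad|\nu'-\nu|+\|\bar y_h-\bar y\|\le\iota_0$$

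*passes the test. The certified error bounds have the form*

$$\|u_h-\hat u\|\le Ch^2\quad\text{if }\nu>0,\qquad\|\bar y_h-\hat y\|+\sqrt{\nu'}\,\|u_h-\hat u\|\le Ch\quad\text{if }\nu=0.$$

*The certificate, $h_0$ and $C$ are independent of $h$ and $\nu'$.*

*Proof.* By Lemma 7.1 and (7.1), we can take $\gamma_h=Ch^4$ if $\nu>0$, and $\gamma_h=Ch^2$ if $\nu=0$. Apply Theorem 6.3(d) and (5.8). $\square$

For the piecewise constant controls of [16], we have $D(u_h,\tilde p)=0$, where $\tilde p$ is the elementwise mean of $\bar p_h$. For $\nu>0$ and shape-regular meshes, Lemma 7.1 gives $\gamma_h=O(h^2)$. The certified control error is then $O(h)$, as in [16], but under (SSC) alone.

## 8. Example

Let $\Omega$ be the unit ball in $\mathbb R^3$, and take

$$A=-\Delta,\qquad f(y)=e^y-1,\qquad a=-1,\qquad b=1,\qquad\nu=0.$$

Put $s=1/4$ and $p_0(x)=(1-|x|^2)(|x|^2-s^2)$. Let $\bar u=-\operatorname{sign}p_0$. Its state $\bar y$ is radial, and comparison with $\pm(1-|x|^2)/6$ shows that $|\bar y|\le1/6$.

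For $t>0$, put $\bar p=tp_0$ and $y_d=\bar y-L\bar p\in L^\infty(\Omega)$. Then $\bar u$ is stationary, $E=\emptyset$, and $Z$ is the sphere of radius $s$.

### 8.1. The condition (SSC)

The pairs in $\mathcal C_\emptyset$ are given by

$$Lz=\zeta\,\mathcal H^2|_Z,\qquad\|w\|_\mu^2=ts(1-s^2)\|\zeta\|_{L^2(Z)}^2,\qquad\zeta\in L^2(Z).$$

Integration along rays gives $\|z\|_{L^2(Z)}^2\le s(1-s)\|\nabla z\|^2$. Testing the equation with $z$, we obtain

$$\pi^2\|z\|^2\le\|\nabla z\|^2\le s(1-s)\|\zeta\|_{L^2(Z)}^2.$$

Hence $\|w\|_\mu^2\ge t\pi^2\|z\|^2$. Since $W=1-te^{\bar y}p_0\ge1-t$, (SSC) holds with $\delta_*=1$ for every $t>0$.

By Theorem 6.3, one certificate verifies a local minimizer $\hat u_{\nu'}$ of $\mathrm P(\nu',y_d)$ for all small $\nu'\ge0$. The gap of $\bar u$ in that problem is $O(\nu')$. Applying (5.8) with $u_h=\bar u$ shows that the states of these minimizers tend to $\bar y$ as $\nu'\downarrow0$.

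### 8.2. Failure of coercivity of the Hessian

Choose $\zeta>0$ constant, normalized so that $z=4$ on $Z$. Then $z$ is radial, and $0\le z\le4$ inside $Z$. On $(s,1)$, the function $\phi(\varrho)=\varrho z(\varrho)$ solves

$$\phi''=e^{\bar y}\phi,\qquad\phi(s)=1,\qquad\phi(1)=0.$$

Since $e^{\bar y}\le2$, comparison gives

$$\phi(\varrho)\ge\frac{\sinh(\sqrt2(1-\varrho))}{\sinh(3\sqrt2/4)}\ge1-\varrho.$$

Also $p_0\ge9/64$ for $1/2\le|x|\le3/4$. Therefore

$$\begin{aligned}\frac1{4\pi}\int_\Omega e^{\bar y}p_0z^2\,dx&\ge\frac{9e^{-1/6}}{64}\int_{1/2}^{3/4}(1-\varrho)^2\,d\varrho-16e^{1/6}\int_0^s(s^2-\varrho^2)\varrho^2\,d\varrho\\&=\frac{21e^{-1/6}}{4096}-\frac{e^{1/6}}{480}>0.\end{aligned}$$

Since $z$ does not depend on $t$, we have $(Wz,z)<0$ for large $t$. Fix such a $t$.

The function $z$ is the $L^2$-limit of $L^{-1}v_j$, where $v_j$ is a suitable positive multiple of the indicator of $\{s<|x|<s+1/j\}$. These directions are feasible, because $\bar u=-1$ there. For large $j$, they are supported where $|\bar p|$ is arbitrarily small, and $J''(\bar u)v_j^2<0$. Thus coercivity fails on every extended critical cone, and the criteria of [7], which imply it, cannot hold.

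Now fix one such $v_j$. The Hessian of the Lagrangian remains negative in this direction for small $\nu'>0$ and for all states and adjoint states uniformly close to $(\bar y,\bar p)$. The coercivity hypothesis of [16] therefore fails at every sufficiently accurate approximation of $\hat u_{\nu'}$. The test of Section 4 verifies all these minimizers with the same certificate.
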